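\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\fR}{\mathbb{R}}
\newcommand{\tp}{\top}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Is Fast Learning (Natural) Gradient Descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a learning rule can be if it is natural gradient descent with a well-conditioned metric. Suppose that a stationary first-order rule has this form for some loss on its state space and some metric of condition number at most $\kappa$. We show that on tasks of condition number $Q$ it needs $\Omega(\max\{Q/\kappa,\sqrt Q\})$ steps per constant factor of accuracy. The bound holds for every loss, every finite number of hidden variables, and nonlinear updates. A suitably damped Nesterov method attains it.

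We also allow the coordinates in which $\kappa$ is measured to depend on the task. On smooth strongly convex tasks the answer is unchanged. On quadratic tasks it drops to $\Theta\big(Q^{1/2+(2/\pi)\arctan(1/\sqrt\kappa)}\big)$, and we identify the optimal rate exactly. A metric that is continuous and nondegenerate at the minimizer permits no acceleration at all.
\end{abstract}

\section{Introduction}
Learning rules often carry hidden variables, such as momentum buffers in machine learning or slow synaptic states in neuroscience. Shoji, Suzuki and Kozachkov \cite{ssk} showed that a wide class of rules that decrease a loss can be written as natural gradient descent \cite{amari}. Accelerated methods enter their framework once the hidden variables are counted as parameters. They also found the metric of smallest condition number for a \emph{given} loss, and conjectured that a suitable loss and metric exist for any sequence of updates that improves performance overall.

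The condition number measures how much such a representation says. When it is near one, the update nearly follows the negative gradient. When it is large, the two can be almost orthogonal. One may therefore hope to strengthen the results of \cite{ssk} by choosing the loss so that the metric is well conditioned. We show that the speed of the rule limits this. A rule that is $n$ times faster than gradient descent needs a condition number of order $n$, whatever loss is used, and this is tight.

\paragraph{Formal Setting}
Fix $d\ge1$ and $0<\mu<L$, and put $Q=L/\mu$. A \emph{task} is a $\mu$-strongly convex function $f\colon\fR^d\to\fR$ with $L$-Lipschitz gradient. We write $\cF$ for the set of tasks and $\cQ\subset\cF$ for the quadratic ones. A \emph{rule} has a state $\theta\in\fR^D$, evaluates one gradient per step, and updates by
\begin{equation}\label{eq:rule}
\theta_{t+1}=\theta_t+g(\theta_t),\qquad g(\theta)=G\big(\theta,\nabla f(X(\theta))\big).
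\end{equation}
Any $x\in\fR^d$ could be the minimizer, so the rule must have a rest state $S(x)$ for each $x$:
\begin{equation}\label{eq:rest}
X(S(x))=x,\qquad G(S(x),0)=0.
\end{equation}
The maps $G,X,S$ are continuously differentiable. They may depend on $d,\mu,L$, but not on $f$. The dimension $D$ is arbitrary. This is a nonlinear version of the model in \cite{lrp}, and it contains gradient descent, the heavy ball method \cite{polyak}, Nesterov's method \cite{nesterov}, and methods with many momentum buffers.

For a task with minimizer $x_*$, let $\theta_*=S(x_*)$. The \emph{rate} $r$ of a rule on a class of tasks is the infimum of all $\rho\in(0,1)$ such that, for each task in the class and some constant $c_f$,
\begin{equation}\label{eq:rate}
\|\theta_t-\theta_*\|\le c_f\,\rho^t\,\|\theta_0-\theta_*\|\qquad\text{for all $t$ and all $\theta_0$ near $\theta_*$.}
\end{equation}
The \emph{learning time} is $T=1/(1-r)$, with $T=\infty$ if there is no such $\rho$. Gradient descent with step $2/(L+\mu)$ has $T=(Q+1)/2$ on both classes. The heavy ball method has $T=(\sqrt Q+1)/2$ on $\cQ$.

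\paragraph{Well-Conditioned (Natural) Gradient Descent}
We ask very little of the loss and the metric.

\begin{definition}
Let $\kappa\ge1$. A rule is \emph{$\kappa$-natural} on a task if, on some punctured neighborhood of $\theta_*$,
\begin{equation}\label{eq:ngd}
g(\theta)=-M(\theta)^{-1}\nabla\cL(\theta),
\end{equation}
where $\cL$ is continuously differentiable and each $M(\theta)$ is symmetric positive definite with condition number at most $\kappa$. It is \emph{$\kappa$-natural in adapted coordinates} if this holds after an invertible linear change of the variable $\theta$, which may depend on the task.
\end{definition}

The loss and metric may depend on the task in any way. The loss need not be convex or resemble $f$, and the metric need not be continuous. In adapted coordinates, the requirement is that $M_0^{-1/2}M(\theta)M_0^{-1/2}$ have condition number at most $\kappa$ for some constant metric $M_0$. Thus $\kappa$ then measures how much the shape of the metric has to vary.

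Throughout, $\psi\in[0,\pi/2)$ is defined by
\[
\kappa=\frac{1+\sin\psi}{1-\sin\psi},\qquad\text{so that}\qquad \frac1\kappa\le\cos^2\psi=\frac{4\kappa}{(\kappa+1)^2}\le\frac4\kappa .
\]
We use one result of \cite[Proposition 1]{ssk}. For nonzero vectors $g$ and $y$, a symmetric positive definite $M$ with $Mg=y$ and condition number at most $\kappa$ exists if and only if
\begin{equation}\label{eq:angle}
y^\tp g\ge\cos\psi\,\|y\|\,\|g\|.
\end{equation}
The ``only if'' part is a form of the Kantorovich inequality. We apply \eqref{eq:angle} with $y=-\nabla\cL$.

\section{Main Results}
\subsection{Speed Versus Condition Number}

\begin{theorem}\label{thm:main}
Let $T_0=\max\{Q\cos^2\psi,\ \sqrt Q\}$.
\begin{enumerate}
\item[(i)] A rule that is $\kappa$-natural on every task in $\cQ$ has $T\ge T_0/32$ on $\cQ$, and hence on $\cF$.
\item[(ii)] The same bound holds for a rule that is $\kappa$-natural in adapted coordinates on every task in $\cF$.
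\item[(iii)] There is a rule with $D\le 2d$ that is $\kappa$-natural on every task in $\cF$ and has $T\le16\,T_0$ on $\cF$. It satisfies \eqref{eq:ngd} at every $\theta\ne\theta_*$, with a strongly convex loss that strictly decreases at each step.
\end{enumerate}
\end{theorem}

We prove the lower bounds here and give the matching rule in appendix \ref{sec:nesterov}. The proof first eliminates the unknown loss. It then encodes the speed of the rule in a rational function, and bounds that function by comparing a flat task with a steep one.

\paragraph{Eliminating the Loss}
A loss cannot decrease all the way around a closed curve. This constrains the linearization of the rule. Call a real matrix \emph{Hurwitz} if all its eigenvalues have negative real part.

\begin{lemma}\label{lem:loss}
Suppose that a rule is $\kappa$-natural on a task. Let $A$ be a Hurwitz matrix such that, for some sequence $\epsilon_j\downarrow0$,
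\begin{equation}\label{eq:blowup}
\epsilon_j^{-1}g(\theta_*+\epsilon_ju)\to Au\qquad\text{uniformly for $u$ in compact sets.}
\end{equation}
Then:
\begin{enumerate}
\item[(a)] for every $u\ne0$, the angle between $u$ and $-Au$ is at most $\pi/2+\psi$;
\item[(b)] every eigenvalue $s$ of $A$ satisfies $|\arg(-s)|\le\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that $(I+\Delta)A$ is Hurwitz for every real matrix $\Delta$ of operator norm $\|\Delta\|<\cos\psi$. Otherwise, by continuity, $(I+\tau\Delta)A$ has an eigenvalue on the imaginary axis for some $\tau\in(0,1]$. This matrix is invertible, so $\dot u=(I+\tau\Delta)Au$ has a nonconstant periodic solution. Along it, $u\neq0$ and $\|\dot u-Au\|<\cos\psi\,\|Au\|$. By \eqref{eq:blowup} and compactness, for large $j$ the closed curve $\theta(t)=\theta_*+\epsilon_ju(t)$ lies in the region where \eqref{eq:ngd} holds and satisfies
\[
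\|\dot\theta-g(\theta)\|<\cos\psi\,\|g(\theta)\|.
\]
In particular $g$ and $y=Mg$ are nonzero on the curve. Then \eqref{eq:angle} gives
\[
\frac{d}{dt}\cL(\theta(t))=-y^\tp\dot\theta\le-\|y\|\big(\cos\psi\,\|g\|-\|\dot\theta-g\|\big)<0,
\]
which is impossible on a closed curve. This proves the claim.

(a) Suppose the angle between $u$ and $Au$ is less than $\pi/2-\psi$. The orthogonal projection of $Au$ onto the line through $u$ is then $su$, where $s>0$ and $\|su-Au\|<\cos\psi\,\|Au\|$. The matrix $\Delta=(su-Au)(Au)^\tp/\|Au\|^2$ gives $(I+\Delta)Au=su$, contradicting the claim.

(b) Real eigenvalues are negative, so let $s=-a+i\omega$ with $a>0$ and $\omega\ne0$. Let $V$ be a corresponding real invariant plane. In an orthonormal basis of $V$, write $A|_V=-aI+bJ+Z$, where $J$ is rotation by $\pi/2$ and $Z$ is symmetric with zero trace. Taking determinants gives $|s|^2=a^2+b^2+\det Z\le a^2+b^2$. Set
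\[
\Delta=-\frac{a}{a^2+b^2}(aI+bJ)\ \text{ on }V,\qquad \Delta=0\ \text{ on }V^\perp .
\]
Then $(I+\Delta)A$ preserves $V$ and has trace zero there, so it is not Hurwitz. Hence $\cos\psi\le\|\Delta\|=a/\sqrt{a^2+b^2}\le a/|s|$.
\end{proof}

\paragraph{Encoding the Speed}
Fix a rule with rate $r<1$ on $\cQ$, and put $\delta=1-r=1/T$. Consider the tasks
\[
f_\lambda(x)=\tfrac12x^\tp H_\lambda x,\qquad H_\lambda=\operatorname{diag}(\lambda,L,\dots,L),\qquad \mu\le\lambda\le L.
\]
They share the rest state $\theta_*=S(0)$. The Jacobian of $g$ there is
\[
A_\lambda=W+BH_\lambda C,
\]
where $W$ and $B$ are the two partial derivatives of $G$ at $(\theta_*,0)$, and $C=X'(\theta_*)$. We use this formula for $\lambda=0$ as well. The matrices $A_\lambda$ differ by multiples of a single matrix of rank at most one. Therefore
\[
\chi_\lambda(s):=\det(sI-A_\lambda)=\chi_0(s)+\lambda\,\xi(s),\qquad \deg\xi<D.
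\]
Differentiating \eqref{eq:rest} gives $CS'(0)=I$ and $WS'(0)=0$. So the nonzero vector $S'(0)e_1$ lies in the kernel of $A_0$, and $\chi_0(0)=0$.

Letting $\theta_0\to\theta_*$ in \eqref{eq:rate} gives $\|(I+A_\lambda)^t\|\le c_{f_\lambda}\rho^t$ for every $\rho\in(r,1)$. Hence the compact set
\[
\Sigma=\{s\in\mathbb C:\ \chi_\lambda(s)=0\text{ for some }\lambda\in[\mu,L]\}
\]
lies in the disk $|1+s|\le r$. In particular $A_\lambda$ is Hurwitz for $\lambda\in[\mu,L]$. The real rational function
\[
R=\chi_L/\chi_\mu\qquad\text{satisfies}\qquad R(0)=Q,\quad R(\infty)=1 .
\]
Since $R$ is not constant, $r>0$.

If $R(s)=-\tau\le0$, then $s$ is a root of $\chi_\lambda$ for $\lambda=(L+\tau\mu)/(1+\tau)$. So the principal square root $F=\sqrt R$ is holomorphic with positive real part outside $\Sigma$, including at $\infty$. It is positive on $[0,\infty]$. This use of $F$ comes from the gain margin problem of robust control \cite{tannenbaum,ups,wu}, where the first inequality below is known.

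\begin{lemma}\label{lem:harnack}
We have $\sqrt Q\le 2T-1$ and $Q\le16\,R(\delta)/R(2)$.
\end{lemma}

\begin{proof}
Harnack's inequality says that a positive harmonic function $h$ on the right half-plane satisfies
\begin{equation}\label{eq:harnack}
h(a)/h(b)\le b/a\qquad(0<a<b).
\end{equation}
The map
\begin{equation}\label{eq:zeta}
\zeta(s)=\frac{s+\delta}{s+2-\delta}
\end{equation}
sends $\{|1+s|>r\}\cup\{\infty\}$ onto the right half-plane. It sends $0,\delta,2,\infty$ to $\frac{\delta}{2-\delta},\ \delta,\ \frac{2+\delta}{4-\delta},\ 1$. Applying \eqref{eq:harnack} to $\operatorname{Re}F\circ\zeta^{-1}$ gives
\[
F(0)\le\frac{2-\delta}{\delta}=2T-1,\qquad F(0)\le2F(\delta),\qquad F(2)\le2 .
\]
Since $F(0)=\sqrt Q$, both claims follow.
\end{proof}

\paragraph{Comparing Two Tasks}
The next lemma is the central step. It bounds a $D\times D$ determinant without any dependence on $D$, which is why extra hidden variables do not help.

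\begin{lemma}\label{lem:det}
Suppose that $A_\mu$ and $A_L$ both satisfy conclusion (a) of Lemma \ref{lem:loss}. Then
\[
\frac{R(s_1)}{R(s_2)}\le\frac{s_2}{s_1}\cdot\frac1{\cos^2\psi}\qquad(0<s_1<s_2).
\]
\end{lemma}

\begin{proof}
If two vectors $a,b$ make an angle of at most $\pi/2+\psi$, then
\[
\|a+b\|^2\ge\|a\|^2-2\sin\psi\,\|a\|\|b\|+\|b\|^2\ge\cos^2\psi\,\|a\|^2 .
\]
Let $A$ be $A_\mu$ or $A_L$, and let $u\ne0$. The inequality applies to any two vectors in the convex cone generated by $u$ and $-Au$. Apply it to the two sums
\begin{align*}
(s_2I-A)u&=(s_1I-A)u+(s_2-s_1)u,\\
(s_1I-A)u&=\frac{s_1}{s_2}(s_2I-A)u+\Big(1-\frac{s_1}{s_2}\Big)(-Au).
\end{align*}
For $\lambda\in\{\mu,L\}$, the matrix $Y_\lambda=(s_1I-A_\lambda)(s_2I-A_\lambda)^{-1}$ therefore satisfies
\[
\|Y_\lambda\|\le\frac1{\cos\psi},\qquad \|Y_\lambda^{-1}\|\le\frac{s_2}{s_1\cos\psi}.
\]
By the resolvent identity,
\[
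Y_L-Y_\mu=-(s_2-s_1)(s_2I-A_L)^{-1}(A_L-A_\mu)(s_2I-A_\mu)^{-1}
\]
has rank at most one. So $Y_\mu^{-1}Y_L$ has at least $D-1$ eigenvalues equal to one, and its determinant equals the remaining eigenvalue. Thus
\[
\frac{R(s_1)}{R(s_2)}=\det(Y_\mu^{-1}Y_L)\le\|Y_\mu^{-1}\|\,\|Y_L\|\le\frac{s_2}{s_1\cos^2\psi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We may assume $T<\infty$. On the task $f_\lambda$ the update $g$ is differentiable at $\theta_*$, so \eqref{eq:blowup} holds with $A=A_\lambda$. Lemmas \ref{lem:loss}--\ref{lem:det} give
\begin{equation}\label{eq:conclusion}
Q\le16\,\frac{R(\delta)}{R(2)}\le\frac{32\,T}{\cos^2\psi},\qquad \sqrt Q\le2T .
\end{equation}
Hence $T\ge T_0/32$.
\end{proof}

\paragraph{One Task with Two Curvatures}
Lemma \ref{lem:det} needs the same coordinates for $A_\mu$ and $A_L$. To force this when coordinates may be adapted, we place both curvatures in a single task, at different scales.

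\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Again assume that the learning time $T$ on $\cQ$ is finite. For $j\ge1$, let $\lambda_j=\mu$ if $j$ is even and $\lambda_j=L$ if $j$ is odd. Define $\phi\colon\fR\to\fR$ by integrating twice from $\phi(0)=\phi'(0)=0$, with
\[
\phi''(x)=\lambda_j\quad\text{for }\frac1{(j+1)!}<|x|<\frac1{j!},\qquad \phi''(x)=L\quad\text{for }|x|>1 .
\]
Then $f(x)=\phi(x_1)+\frac L2\sum_{i\ge2}x_i^2$ belongs to $\cF$ and has minimizer $0$. Put $\epsilon_j=1/(j!\sqrt j)$. For $|x|\le\sqrt j$,
\[
\big|\epsilon_j^{-1}\phi'(\epsilon_jx)-\lambda_jx\big|\le\frac{L}{(j+1)!\,\epsilon_j}=\frac{L\sqrt j}{j+1}\longrightarrow0 .
\]
Since $X$ is differentiable and $\nabla f$ is Lipschitz, it follows that
\[
\nabla f\big(X(\theta_*+\epsilon_ju)\big)=\epsilon_jH_{\lambda_j}Cu+o(\epsilon_j)
\]
uniformly for $u$ in compact sets. So, for this one task, \eqref{eq:blowup} holds with $A=A_\mu$ along even $j$ and with $A=A_L$ along odd $j$.

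Let $\theta\mapsto P\theta$ give coordinates in which the rule is $\kappa$-natural on $f$. By Lemma \ref{lem:loss}, both $PA_\mu P^{-1}$ and $PA_LP^{-1}$ satisfy (a). Conjugation changes neither $R$ nor the rank of $A_L-A_\mu$. So Lemma \ref{lem:det} applies to the conjugated pair, and \eqref{eq:conclusion} follows as before.
\end{proof}

\subsection{Quadratic Tasks in Adapted Coordinates}
One combination remains: the tasks are quadratic, and each gets its own coordinates. Here the answer is different. Every fixed $\kappa>1$ permits a speedup by a power of $Q$.

For $0<r<1$, define the compact convex set
\[
K_r=\{s\in\mathbb C:\ |1+s|\le r,\ |\arg(-s)|\le\psi\}.
\]
Let $\Phi_r$ be the conformal map from its complement in the Riemann sphere onto the unit disk, normalized by $\Phi_r(\infty)=0$ and $\Phi_r(0)>0$. Put
\[
\varrho=\frac{\sqrt Q-1}{\sqrt Q+1},\qquad \nu=1-\frac\psi\pi=\frac12+\frac2\pi\arctan\frac1{\sqrt\kappa}.
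\]

\begin{theorem}\label{thm:adapted}
Among rules that are $\kappa$-natural in adapted coordinates on every task in $\cQ$, the infimum of the rate on $\cQ$ is
\[
r_*=\inf\{r\in(0,1):\ \Phi_r(0)\ge\varrho\}.
\]
It is approached by linear rules with positive definite quadratic losses that strictly decrease at each step. The learning time $T_*=1/(1-r_*)$ satisfies
\[
\frac{Q^\nu}{32}\le T_*\le\frac{Q^\nu+1}{2},
\]
with equality on the right when $\kappa=1$.
\end{theorem}

The proof is in appendix \ref{sec:adapted}. As $\kappa$ runs from $1$ to $\infty$, the upper bound moves from the learning time of gradient descent to that of the heavy ball method. The theorem also explains why we compared two tasks above: eigenvalue information alone cannot give Theorem \ref{thm:main}.

\section{Applications}
\paragraph{The Price of Full Acceleration}
Call a rule fully accelerated if $T\le16\sqrt Q$. In the settings of Theorem \ref{thm:main}, this requires $\kappa\ge\sqrt Q/512$, and $\kappa=4\sqrt Q$ suffices. In the setting of Theorem \ref{thm:adapted}, we have $\frac1{2\sqrt\kappa}\le\nu-\frac12\le\frac2{\pi\sqrt\kappa}$. So it requires $\sqrt\kappa\ge\log Q/(2\log512)$, and $\kappa=\log^2Q$ suffices for $Q\ge e$. As $Q\to\infty$, the smallest condition number compatible with full acceleration is therefore as follows.
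\begin{center}
\begin{tabular}{l|cc}
 & given coordinates & adapted coordinates\\ \hline
quadratic tasks & $\Theta(\sqrt Q)$ & $\Theta(\log^2Q)$\\
smooth strongly convex tasks & $\Theta(\sqrt Q)$ & $\Theta(\sqrt Q)$
\end{tabular}
\end{center}

\paragraph{The Heavy Ball Method}
With Polyak's tuning, the eigenvalues of $A_\lambda$ sweep out the circle $|1+s|=\varrho$ as $\lambda$ runs over $[\mu,L]$. This circle lies in the sector of Lemma \ref{lem:loss}(b) only if $\sin\psi\ge\varrho$, that is, only if $\kappa\ge\sqrt Q$. So on some quadratic task the method needs condition number at least $\sqrt Q$, for every loss and in all linear coordinates. The rules of Theorem \ref{thm:adapted} reduce this to $\log^2Q$ at the cost of a constant factor in speed.

\paragraph{Continuous Metrics}
Suppose that on every quadratic task a rule satisfies \eqref{eq:ngd} with a metric that has a positive definite limit $M_0$ at $\theta_*$. This is the case for a continuous nondegenerate Fisher metric, for example. Shrinking the neighborhood shows that the rule is $\kappa$-natural in adapted coordinates for every $\kappa>1$. If $T<\infty$, Lemma \ref{lem:loss}(b) then gives $\Sigma\subset[-1-r,-1+r]$. The map $\sqrt\zeta$ sends the complement of this segment onto the right half-plane, so \eqref{eq:harnack} gives $\sqrt Q\le\sqrt{2T-1}$. That is,
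\[
T\ge\frac{Q+1}{2}.
\]
In the worst case such a rule is no faster than plain gradient descent, however many hidden variables it uses.

\section{Discussion}
\paragraph{Contributions and Related Work}
Flows with a strict Lyapunov function were written in gradient form in \cite{mqr,bcf}. Brooks and Maas \cite{bm} characterized when, for a given functional, the metric can be chosen smooth across nondegenerate critical points. The closest work to ours is \cite{ssk}, which minimizes the condition number at one point for one loss. We optimize over the loss and the rule as well. To our knowledge, no earlier result relates this optimum to the speed of learning.

With no constraint on the metric, the optimal rate $\varrho$ on quadratics is classical \cite{polyak,nesterov}, and additional memory does not improve it \cite{sarlette}. Its derivation from Tannenbaum's solution of the gain margin problem \cite{tannenbaum} appears in \cite{ups,wu}. We take the function $F$ and the use of conformal maps from that work. Theorem \ref{thm:main} raises the resulting bound from $\sqrt Q$ to $Q/\kappa$ for $\kappa$-natural rules. The perturbations in Lemma \ref{lem:loss} are of the kind studied in the theory of stability radii \cite{hp}.

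Yarotsky \cite{yarotsky} showed that methods described by contours with a corner change the exponent of convergence on problems with power-law spectra, and approximated them with finite memory. The construction for Theorem \ref{thm:adapted} uses the same mechanism. His corner lies in the plane of Hessian eigenvalues and is limited by sampling noise. Ours lies in the plane of eigenvalues of the update and is fixed by the metric. The convergence argument in appendix \ref{sec:nesterov} uses standard energy estimates \cite{nesterov,bt}. What we add there is the scaling of the momentum and the bound on the angle.

\paragraph{Limitations \& Future Work}
The constants in Theorem \ref{thm:main} are not optimized. We require \eqref{eq:ngd} at all states near $\theta_*$, with a loss that does not depend explicitly on time. Rules that permanently store curvature estimates, such as quasi-Newton methods, do not converge to a task-independent rest state and are outside our setting.

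Stationarity cannot simply be dropped. Gradient descent with Chebyshev step sizes \cite{young} has a scalar metric at each step and is accelerated on quadratics, but it does not decrease the objective at every step. We do not know whether Theorem \ref{thm:main} extends to time-varying rules that decrease a fixed loss at every step.

\appendix

\section{A Matching Rule}\label{sec:nesterov}
We prove Theorem \ref{thm:main}(iii). Put
\[
\gamma=\max\{2\cos^2\psi,\ Q^{-1/2}\},\qquad\text{so that}\qquad\gamma Q\le2T_0 .
\]
If $\gamma>1/2$, use gradient descent with step $2/(L+\mu)$ and loss $f$. Its metric is scalar, it strictly decreases $f$, and $T\le Q<2\gamma Q\le4T_0$.

Now let $\gamma\le1/2$ and $\beta=1-\gamma$. Dividing $f$ by $L$, we may assume $L=1$. The state is $\theta=(x,v)\in\fR^{2d}$, and we write $w=\sqrt\gamma\,v$. The rule is Nesterov's method with momentum $w$:
\[
p=\nabla f(x+\beta w),\qquad w^+=\beta w-p,\qquad x^+=x+w^+ .
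\]
Its rest states are $S(x)=(x,0)$. We use the strongly convex loss $\cL=f(x)+\frac\beta2\|w\|^2$. For the analysis, translate so that $x_*=0$ and $f(0)=0$.

\paragraph{Condition Number}
Let $q=\nabla f(x)$. In the coordinates $(x,v)$,
\[
g=\Big(\beta w-p,\ -\frac{\gamma w+p}{\sqrt\gamma}\Big),\qquad \nabla\cL=\big(q,\ \beta\sqrt\gamma\,w\big).
\]
A convex function with $1$-Lipschitz gradient satisfies the cocoercivity inequality $(p-q)^\tp(\beta w)\ge\|p-q\|^2$. Therefore
\[
-g^\tp\nabla\cL=p^\tp q+(p-q)^\tp(\beta w)+\beta\gamma\|w\|^2\ \ge\ N:=\tfrac12\|p\|^2+\tfrac12\|q\|^2+\beta\gamma\|w\|^2 .
\]
Note that $N>0$ when $\theta\ne\theta_*$. Using $2\gamma^2p^\tp w\le\gamma\|p\|^2+\gamma^3\|w\|^2$ and $\gamma\le1/2$, we also have
\begin{align*}
\gamma\|g\|^2&=(1+\gamma)\|p\|^2+2\gamma^2p^\tp w+\gamma(\beta^2+\gamma)\|w\|^2\\
&\le(1+2\gamma)\|p\|^2+\gamma(1-\gamma+2\gamma^2)\|w\|^2\le2\|p\|^2+\gamma\|w\|^2 .
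\end{align*}
Since $\frac14+\frac{\beta^2}2\le\beta$ for $\frac12\le\beta\le1$, it follows that
\[
\sqrt{\gamma/2}\,\|g\|\,\|\nabla\cL\|\le\frac\gamma4\|g\|^2+\frac12\|\nabla\cL\|^2\le N\le-g^\tp\nabla\cL .
\]
As $\sqrt{\gamma/2}\ge\cos\psi$, condition \eqref{eq:angle} holds at every $\theta\ne\theta_*$.

\paragraph{Monotonicity and Rate}
The point $x^+$ is a unit gradient step from $x+\beta w$. Smoothness and convexity give, for every $u\in\fR^d$,
\[
f(x^+)\le f(x+\beta w)-\tfrac12\|p\|^2\le f(u)+p^\tp(x+\beta w-u)-\tfrac12\|p\|^2 .
\]
Equivalently, $f(x^+)+\frac12\|x^+-u\|^2\le f(u)+\frac12\|x+\beta w-u\|^2$. Take $u=x$ and then $u=\beta x$, and use $f(\beta x)\le\beta f(x)$:
\begin{align}
f(x^+)+\tfrac12\|w^+\|^2&\le f(x)+\tfrac{\beta^2}2\|w\|^2,\label{eq:E1}\\
f(x^+)+\tfrac12\|\gamma x^++\beta w^+\|^2&\le\beta f(x)+\tfrac12\|\gamma x+\beta w\|^2 .\label{eq:E2}
\end{align}
By \eqref{eq:E1}, one step lowers $\cL$ by at least $\frac{\beta\gamma}2\|w\|^2+\frac\gamma2\|w^+\|^2$. This is positive unless $\theta=\theta_*$.

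Let $E=2f(x)+\frac12\|w\|^2+\frac12\|\gamma x+\beta w\|^2$. Adding \eqref{eq:E1} and \eqref{eq:E2} gives
\[
E^+\le E-\gamma\big(f(x)+\tfrac12\|w\|^2\big).
\]
On the other hand, $\|x\|^2\le2Qf(x)$ and $\gamma^2Q\ge1$ give
\[
E\le(2+2\gamma^2Q)f(x)+\tfrac32\|w\|^2\le4\gamma^2Q\big(f(x)+\tfrac12\|w\|^2\big).
\]
Hence $E^+\le\big(1-\frac1{4\gamma Q}\big)E$. Since $E$ lies between two positive multiples of $\|\theta\|^2$, the rate is at most $\big(1-\frac1{4\gamma Q}\big)^{1/2}\le1-\frac1{8\gamma Q}$. Thus $T\le8\gamma Q\le16\,T_0$. \qed

\section{Optimal Rate in Adapted Coordinates}\label{sec:adapted}
We prove Theorem \ref{thm:adapted}. Complements are taken in the Riemann sphere.

\paragraph{Two Consequences of the Schwarz Lemma}
First, $\Phi_r(0)$ is strictly increasing in $r$. Indeed, for $r<r'$ the map $\Phi_r\circ\Phi_{r'}^{-1}$ sends the unit disk into itself, fixes $0$, and is not onto.

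Second, let $U$ be holomorphic with positive real part outside $K_r$. Applying the Schwarz lemma to $\frac{U-1}{U+1}\circ\Phi_r^{-1}$ shows that
\begin{equation}\label{eq:schwarz}
U(\infty)=1\ \text{ and }\ U(0)=\sqrt Q\qquad\implies\qquad\Phi_r(0)\ge\varrho .
\end{equation}
Equality holds if $U$ is a conformal map onto the right half-plane.

\paragraph{Lower Bounds}
Take a rule as in the theorem, with rate $r<1$. Eigenvalues do not depend on coordinates, so Lemma \ref{lem:loss}(b) gives $\Sigma\subset K_r$. Applying \eqref{eq:schwarz} to $F$ gives $r\ge r_*$.

Moreover, $F$ has positive real part on the sector $|\arg s|<\nu\pi$, which $s\mapsto s^{1/(2\nu)}$ maps onto the right half-plane. By \eqref{eq:harnack}, $R(\delta)/R(2)\le(2T)^{1/\nu}$. Lemma \ref{lem:harnack} now gives
\begin{equation}\label{eq:sector}
T\ge\tfrac12(Q/16)^\nu\ge Q^\nu/32 .
\end{equation}

\paragraph{An Explicit Upper Bound on $T_*$}
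Choose $r=1-\delta$ with $1/\delta=(Q^\nu+1)/2$, and let $\zeta$ be as in \eqref{eq:zeta}. Then $\zeta(0)=Q^{-\nu}$. The complement of $\{|\arg\zeta|<\nu\pi\}$ is the closed convex lens with vertices $-1\pm r$ whose boundary arcs meet the real axis at angle $\psi$. This lens lies in the disk $|1+s|\le r$. It also lies in the leftward sector of half-angle $\psi$ with vertex $-\delta$, and hence in $K_r$.

So \eqref{eq:schwarz} applies to $U=\zeta^{-1/(2\nu)}$, which gives $T_*\le(Q^\nu+1)/2$. When $\kappa=1$, the lens equals $K_r$ and $U$ is conformal onto the half-plane. Strict monotonicity then gives $T_*=(Q+1)/2$, which gradient descent attains. From now on we assume $\psi>0$.

\paragraph{From Eigenvalues to a Loss}
The following is a converse to Lemma \ref{lem:loss}(b).

\begin{lemma}\label{lem:jordan}
Let $A$ be a real matrix whose eigenvalues lie in the interior of $K_r$. In suitable linear coordinates, $g=A\theta$ satisfies \eqref{eq:angle} for a positive definite quadratic loss that strictly decreases at each step from $\theta\neq0$.
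\end{lemma}

\begin{proof}
Use a real Jordan form $A=\bigoplus_jA_j$, where block $j$ belongs to the eigenvalue $s_j$. After rescaling the basis, $A_j=-|s_j|(O_j+N_j)$ with $\|N_j\|$ as small as we like. Here $O_j$ is the identity or a direct sum of planar rotations through the angle $\psi_j=|\arg(-s_j)|<\psi$.

Let $\cL=\frac12\sum_j|s_j|\,\|\theta^{(j)}\|^2$, where $\theta^{(j)}$ is the component in block $j$. Then $g=(O+N)y$ with $y=-\nabla\cL$, $O=\bigoplus O_j$ and $N=\bigoplus N_j$. The matrix $O$ is orthogonal and $y^\tp Oy\ge\cos(\max_j\psi_j)\|y\|^2$. So \eqref{eq:angle} holds once $\|N\|$ is small. Also $\|I+A_j\|\le|1+s_j|+|s_j|\,\|N_j\|<1$ for small $\|N\|$, so $\cL$ strictly decreases.
\end{proof}

\paragraph{Construction of the Rule}
Fix $r\in(r_*,1)$. By strict monotonicity, $\Phi_r(0)>\varrho$. Let $\Omega$ be the complement of the interior of $K_r$. The point $-1$ is interior to the convex set $K_r$. So for $\tau>1$ the function
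\[
\Psi(s)=\Phi_r\big(-1+\tau(s+1)\big)
\]
is holomorphic near the compact set $\Omega$, with $\max_\Omega|\Psi|<1$ and $\Psi(\infty)=0$. It commutes with complex conjugation, by the symmetry of $K_r$ and the uniqueness of $\Phi_r$. Choose $\tau$ so close to $1$ that $\Psi(0)>\varrho$.

The complement of $\Omega$ is connected and contains $-1$. By Runge's theorem, $\Psi$ is a uniform limit on $\Omega$ of polynomials in $1/(s+1)$. Taking real parts of their coefficients and deleting their constant terms preserves this convergence. Multiplying a close enough approximant by a number in $(0,1)$, we obtain a real polynomial $h$ in $1/(s+1)$, of some degree $n$, with
\[
h(\infty)=0,\qquad h(0)=\varrho,\qquad |h|<1\ \text{ on }\Omega .
\]
Define the monic real polynomials of degree $2n$
\[
\chi_L=(s+1)^{2n}(1+h)^2,\qquad \chi_\mu=(s+1)^{2n}(1-h)^2,
\]
and extend them affinely in $\lambda$ to $\chi_\lambda=\chi_0+\lambda\xi$. Since $\chi_L(0)/\chi_\mu(0)=Q$, we have $\chi_0(0)=0$ and $\xi(0)\ne0$. On $\Omega$, the polynomial $\chi_\mu$ has no root, and $\chi_L/\chi_\mu$ is the square of a number with positive real part. So for $\lambda\in[\mu,L]$, every root of $\chi_\lambda$ lies in the interior of $K_r$.

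Let $W$ be the companion matrix of $\chi_0$, with ones on the superdiagonal and the negated coefficients in the last row. Let $b=-e_{2n}$, and let $c\in\fR^{2n}$ list the coefficients of $\xi$, starting from the constant term. Then $W+\lambda bc^\tp$ is the companion matrix of $\chi_\lambda$. Also $We_1=0$ and $c^\tp e_1=\xi(0)$. Hence
\[
G(\theta,p)=(W\otimes I_d)\theta+b\otimes p,\qquad X(\theta)=(c^\tp\otimes I_d)\theta,\qquad S(x)=\frac{e_1\otimes x}{\xi(0)}
\]
define a rule satisfying \eqref{eq:rest}.

On a quadratic task with Hessian $H$, this rule has $g=A(\theta-\theta_*)$ with $A=W\otimes I_d+bc^\tp\otimes H$. Diagonalizing $H$ shows that the eigenvalues of $A$ lie in the interior of $K_r$. So the rate is at most $r$, and Lemma \ref{lem:jordan} supplies the coordinates and the loss. Letting $r\downarrow r_*$ shows that $r_*$ is the infimum of the rates. Then \eqref{eq:sector} gives $T_*\ge Q^\nu/32$. \qed

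\end{document}
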